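# Scalable Simple Random Sampling Without Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

The ScaSRS algorithm of Meng (2013) samples $k$ out of $n$ items in one parallel pass. It uses $O(\sqrt k)$ storage for a fixed failure probability $\delta$, but its waiting list grows to the whole input as $\delta\to0$. We describe an algorithm, named ExaSRS, that never fails. On $M$ machines that do not communicate during the scan and know only the sampling rate, it returns an exactly uniform sample with $O(\sqrt{kM}+M)$ storage and $O(n)$ time, in expectation and with high probability. We also prove matching lower bounds. For $M\ge3$, $k\le n/2$ and $0\le\delta\le10^{-3}$, the optimal waiting list has size $\Theta(\sqrt{kL}+L)$, where $L=\min\{M,n,\log(1/\delta)\}$. For fixed $\delta$ and many machines we determine the leading constant. ExaSRS extends to stratified sampling, again without failure.

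## 1 Introduction

A random sample is often the cheapest way to study a data set that is too large to analyze in full. We consider the most basic design.

**Definition 1.** A *simple random sample (SRS)* of size $k$ from $n$ items is a subset distributed uniformly over all $\binom nk$ subsets of that size.

Large data sets are spread over many machines, and even counting their records costs a pass. One would like each machine to read its records once and settle almost all of them on its own. The difficulty is that these separate decisions must add up to a uniform sample of exactly the right size.

Meng (2013, Theorem 3) achieves this by deferring $O(\sqrt k)$ items to a waiting list and allowing a fixed probability of failure. In this work we remove the failure event. For any fixed number of machines, our algorithm keeps the $O(\sqrt k)$ storage and $O(n)$ time, is always correct, and does not need to know $n$. More generally, the factor $\log(1/\delta)$ hidden in Meng's bound can be replaced by $\min\{M,\log(1/\delta)\}$. We show that this is optimal. In particular, the order $\sqrt k$ at a small fixed $\delta$ cannot be improved on three or more machines.

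Section 2 reviews existing algorithms and fixes the model. Section 3 presents the new algorithm and the lower bounds. Section 4 treats stratified sampling, and Section 5 discusses implementation.

## 2 SRS Algorithms

The selection-rejection algorithm (Fan et al., 1962) selects each item with probability equal to the number of items still needed divided by the number still available. It uses $O(1)$ storage, but it is sequential and needs $n$. The reservoir algorithm (Vitter, 1985) does not need $n$. With capacity $\kappa$, it holds a uniform subset of size $\min\{\kappa,t\}$ after $t$ items, at $O(1)$ time per item. Ahrens & Dieter (1985) draw a Bernoulli sample and repair its size by random deletions. We use all three ideas.

In distributed settings, hypergeometric variables can divide the sample size among the machines (Chickering et al., 2007; Sanders et al., 2018). This is exact, but the local counts must be known before items are selected. Ting (2021) merges local samples into a uniform sample of random size. Protocols for distributed streams (Cormode et al., 2012; Tirthapura & Woodruff, 2011) communicate during the scan and store the whole sample. Panahbehagh et al. (2021) decide every item immediately, but their design is systematic sampling rather than SRS.

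The closest work is ScaSRS (Meng, 2013). It gives each item an independent uniform key, accepts keys well below $p=k/n$, rejects keys well above $p$, and wait-lists the rest. Its expected waiting list at total failure probability $\delta$ is

$$O\big(\sqrt{k\log(2/\delta)}+\log(2/\delta)\big). \tag{1}$$

For fixed $\delta$ and $k\le n/2$, it is asymptotic to $2\sqrt{2k\log(2/\delta)}$. We know of no earlier improvement on the order of (1), and no earlier lower bound, in the following model.

**Definition 2.** In a *one-round sampler*, the items are divided arbitrarily among $M$ mappers, and mapper $i$ holds $n_i\ge0$ of them. Items carry no global index. Without communicating, each mapper irrevocably accepts, irrevocably rejects, or wait-lists each of its items. A reducer then outputs the accepted items together with some wait-listed ones, or reports failure. The *error* is at most $\delta$ if, on every input, the outcome is within total variation distance $\delta$ of an SRS.

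As in Meng's analysis, storage excludes the output. An item or a real number takes one unit of storage. Arithmetic, elementary functions and uniform variates take unit time. Logarithms are natural unless a base is shown.

## 3 ExaSRS: An Exact Scalable SRS Algorithm

Fix $p\in(0,1)$, and let $k=\lceil pn\rceil$ and $d_0=\lceil\log_2(1/p)\rceil$, so that $1\le p2^{d_0}<2$. If $k$ and $n$ are given, take $p=k/n$.

Each mapper cuts its stream into *blocks* of *scales* $s=1,2,4,\ldots$. A block of scale $s$ has room for $s^22^{d_0}$ items and is opened when its first item arrives. The last block may be incomplete. On opening, a block draws $V\sim U(0,1)$ and sets

$$T=\log(12/V),\qquad R=1100\,(s\sqrt T+T). \tag{2}$$

Section 3.1 shows that a block that ends up with $t$ items can cheaply supply a uniform sample of any size within $R$ of $pt$. Section 3.2 is the main step. Although the radii $R$ are independent, the reducer can always choose quotas within them, in such a way that the quotas have exactly the law of the block counts of an SRS.

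### 3.1 Deciding Items on the Fly

A block marks items independently with probability $p$, and holds back enough marked and unmarked items to repair the count later. To know how many are enough, it draws a coarse outline of its future marks in advance. We need the maximal form of Bernstein's inequality.

**Lemma 1.** (Freedman, 1975) *If $Z_1,\ldots,Z_N$ are the partial sums of independent Bernoulli$(p)$ variables, then for $x>0$,*

$$\Pr\{\max_j|Z_j-pj|\ge x\}\le2\exp\Big(-\frac{x^2}{2pN+2x/3}\Big).$$

**Algorithm 1: Scan (one block of scale $s$)**

1. Draw $V$ and compute $R$ by (2). Divide the block into $s$ segments of $\ell=s2^{d_0}$ positions.
2. Draw independent $H_1,\ldots,H_s\sim\mathrm{Bin}(\ell,p)$. Set $\Gamma=\max_{0\le a\le s}|H_1+\cdots+H_a-pa\ell|$ and $\kappa=\lceil R+\Gamma+p\ell\rceil$.
3. As segment $a$ arrives, mark a uniform $H_a$-subset of its $\ell$ positions by selection-rejection.
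4. Feed marked items to one reservoir and unmarked items to another, each of capacity $\kappa$. Accept every item that the first reservoir skips or evicts. Reject every item that the second skips or evicts.
5. When the block or the stream ends, wait-list the contents of both reservoirs. Report $V$, the number $t$ of items, and the number $B$ of marked items.

The reducer *settles* the block for a quota $K$ as follows. If $K\le B$, it selects the first reservoir except for $B-K$ uniformly chosen items. If $K>B$, it selects the first reservoir and $K-B$ uniformly chosen items of the second.

**Theorem 1.** *Condition on $V$, and fix an integer $K\in[0,t]$ with $|K-pt|\le R$. Settling is always possible, and the accepted and selected items form a uniform $K$-subset of the block. The peak storage is $O(s\sqrt Y+Y)$, where $Y\ge1$ depends only on the block's own randomness and satisfies, unconditionally, $\Pr\{Y>\lambda\}\le14e^{-\lambda}$.*

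*Proof.* If position $t$ lies in segment $a$, then $B$ lies between $H_1+\cdots+H_{a-1}$ and $H_1+\cdots+H_a$. Hence $|B-pt|\le\Gamma+p\ell$ and $|B-K|\le\kappa$. The reservoirs hold $\min\{\kappa,B\}$ and $\min\{\kappa,t-B\}$ items, so settling is possible.

The marks are independent Bernoulli$(p)$ variables, independent of $V$. Given $V$ and all $s\ell$ marks, the capacity is fixed and each reservoir is uniform. Settling therefore deletes a uniform $(B-K)$-subset of all marked items, or adds a uniform $(K-B)$-subset of all unmarked items. This description does not involve $\kappa$ and is invariant under permutations of the $t$ items. So the result is uniform.

Since $p\ell<2s$, the storage is $O(R+\Gamma+s)$. Define $T'\ge0$ by $\Gamma=2s\sqrt{T'}+T'$. As $ps\ell<2s^2$, Lemma 1 gives $\Pr\{T'>\lambda\}\le2e^{-\lambda}$. Also $\Pr\{T>\lambda\}\le12e^{-\lambda}$. Take $Y=\max\{T,T'\}$. □

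### 3.2 Allocating the Quotas

Index the blocks of all mappers by $b$. The reducer first expands each $V_b$ into many independent uniform variables, none much smaller than $V_b$. This uses a standard property of competing exponential clocks.

**Lemma 2.** *Let $(\pi_j)$ be a countable probability vector with positive entries. Let $J\sim\pi$ and the $U(0,1)$ variables $V$ and $V'_j$ be independent. Set*

$$U_J=1-(1-V)^{\pi_J},\qquad U_j=1-(1-V)^{\pi_j}V'_j\quad(j\ne J).$$

*Then the $U_j$ are independent $U(0,1)$ variables, and $U_j\ge\pi_jV$.*

*Proof.* Let $E_j$ be independent standard exponentials. Then $Z=\min_jE_j/\pi_j$ is standard exponential, and the minimizing index $J$ has law $\pi$ and is independent of $Z$. Given $(Z,J)$, the excesses $E_j-\pi_jZ$, $j\ne J$, are independent standard exponentials. Putting $V=1-e^{-Z}$ and $U_j=1-e^{-E_j}$ gives the stated joint law. The inequality follows from $(1-V)^{\pi_j}\le1-\pi_jV$. □

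Apply Lemma 2 independently to each $V_b$, with $\pi_{d,j}=2^{-|d-d_0|}/6$ for $(d,j)\in\mathbb Z\times\{1,2\}$. This gives independent uniform variables $U_{b,d,j}$, generated only when needed, with

$$\log(2/U_{b,d,j})\le\lambda_{b,d}:=T_b+|d-d_0|\log2. \tag{3}$$

Define $\mathrm{Split}(N,U)$ by listing $0,\ldots,N$ in order of decreasing distance from $N/2$ and returning the first value at which the cumulative $\mathrm{Bin}(N,1/2)$ probability reaches $U$. For uniform $U$ this is a $\mathrm{Bin}(N,1/2)$ variable. If $N>0$ and the returned value is at distance $x$ from $N/2$, then Hoeffding's (1963) inequality gives $U\le\Pr\{|\mathrm{Bin}(N,1/2)-N/2|\ge x\}\le2e^{-2x^2/N}$. Thus, always,

$$|\mathrm{Split}(N,U)-N/2|\le\sqrt{(N/2)\log(2/U)}. \tag{4}$$

The reducer now simulates, on counts alone, a process that splits the items into random *cells*. A cell $g$ contains $N_b(g)$ items of block $b$ and $N(g)=\sum_bN_b(g)$ in total. It has a weight $x_g\in[0,1]$, the fraction of it that is provisionally selected. Weights are rounded by moving to a vertex of a polytope, as in Beck & Fiala (1981) and the cube method of Deville & Tillé (2004).

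**Algorithm 2: Allocate**

1. Set $D=\lceil\log_2n\rceil$ and $A_b=0$. Start with one active cell $g$, with $N_b(g)=t_b$ and $x_g=p$.
2. For $d=1,\ldots,D$:
   - Replace the $j$-th active cell $g$ by two children of weight $x_g$. For each $b$, the first child receives $\mathrm{Split}(N_b(g),U_{b,d,j})$ items and the second receives the rest.
   - Among the vectors $y$ indexed by the children, with entries in $[0,1]$, take the lexicographically least one satisfying
   $$\sum_gy_g=\sum_gx_g,\qquad\sum_gy_gN(g)=\sum_gx_gN(g). \tag{5}$$
   - Set $x=y$. For each child with $x_g=1$, add $N_b(g)$ to $A_b$ for all $b$. Keep active only the children with $0<x_g<1$.
3. Choose $k-\sum_bA_b$ of the items in active cells uniformly. Return the quotas $K_b=A_b+{}$(number chosen from block $b$).

The second constraint in (5) preserves the sample size. The first will cancel the expected part of every block's count, leaving only that block's own fluctuations.

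**Theorem 2.** *Algorithm 2 is well defined. The vector $(K_b)$ has the law of the block counts of an SRS of size $k$. With probability one, $|K_b-pt_b|\le R_b$ for every $b$.*

*Proof.* The polytope in step 2 contains $x$, and its lexicographically least point is a vertex. As there are two equality constraints, a vertex has at most two fractional entries. So there are at most two active cells and four children.

Let $F_b=A_b+\sum_{g\text{ active}}x_gN_b(g)$, which is initially $pt_b$. By (5), $\sum_bF_b=pn$ throughout. Thus $pn$ lies between the integers $\sum_bA_b$ and $\sum_bA_b+\sum_{g\text{ active}}N(g)$. So does $k$, and step 3 is possible.

*Distribution.* The $U_{b,d,j}$ are independent and uniform, and each is used at most once, in round $d$. The counts therefore evolve as if every item had its own independent fair bits and chose a child by its $d$-th bit. In that process the weights depend only on the totals $N(g)$. Hence the items of the cells rounded to one, together with those chosen in step 3, form a $k$-subset whose law is invariant under all permutations of the $n$ items. It is an SRS, and $(K_b)$ are its block counts.

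*Deviation.* If $D<d_0$, then $pn<1$, so $K_b$ and $pt_b$ both lie in $[0,1]$. Assume $D\ge d_0$. Fix $b$ and drop it from $s,t,T,\lambda_d$. Write

$$u=|d-d_0|,\qquad \tau_d=s^22^{d_0-d}\ge t2^{-d}.$$

Since $T\ge\log12$, consecutive values of $\lambda_d$ differ by a factor of at most $1.28$. Consequently

$$2^{-u/2}\sqrt{\lambda_d}\le0.8^u\sqrt T. \tag{6}$$

We claim that every cell created in round $d$ satisfies

$$\big|\sqrt{N_b(g)}-\sqrt{t2^{-d}}\big|\le5\sqrt{\lambda_d}. \tag{7}$$

This holds for the initial cell, with $d=0$. If a parent has count $N$ in block $b$ and its child has count $N'$, then (3) and (4) give $|\sqrt{N'}-\sqrt{N/2}|\le\sqrt{\lambda_d}$. The induction closes because $5\sqrt{\lambda_{d-1}/2}\le4\sqrt{\lambda_d}$. From (7),

$$|N_b(g)-t2^{-d}|\le10\sqrt{\tau_d\lambda_d}+25\lambda_d. \tag{8}$$

By the first constraint in (5), the change of $F_b$ in round $d$ is

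$$\sum_g(y_g-x_g)N_b(g)=\sum_g(y_g-x_g)\big(N_b(g)-t2^{-d}\big).$$

The sum of the weights at most doubles in each round, so $\sum_gx_g=\sum_gy_g\le p2^d$. Therefore

$$\sum_g|y_g-x_g|\le\min\{2p2^d,4\}\le4\min\{2^{d-d_0},1\}.$$

With (6) and (8), the rounds $d\le d_0$ change $F_b$ by at most

$$\sum_{u\ge0}\big(40\cdot0.8^us\sqrt T+100\cdot0.64^uT\big)\le200s\sqrt T+278T.$$

Let $d_1$ be the first $d\ge d_0$ with $\tau_d\le\lambda_d$ or $d=D$. For $d_0<d\le d_1$ we have $\lambda_d\le1.28\lambda_{d-1}<1.28\tau_{d-1}=2.56\tau_d$, and hence

$$\lambda_d\le1.6\sqrt{\tau_d\lambda_d}\le1.6\cdot0.8^us\sqrt T. \tag{9}$$

These rounds change $F_b$ by at most $\sum_{u\ge1}4\cdot50\cdot0.8^us\sqrt T=800s\sqrt T$.

After round $d_1$, both $F_b$ and the eventual $K_b$ lie between $A_b$ and $A_b+\sum_{g\text{ active}}N_b(g)$. We have $t2^{-d_1}\le\lambda_{d_1}$, using $t2^{-D}\le1$ if $d_1=D$. By (7), each of the at most two active cells has $N_b(g)\le36\lambda_{d_1}$. Thus

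$$|K_b-F_b|\le72\lambda_{d_1}\le72T+93s\sqrt T,$$

where we used (9) if $d_1>d_0$. Adding the three bounds gives $|K_b-pt|\le1093s\sqrt T+350T\le R$. □

### 3.3 The Algorithm

**Algorithm 3: ExaSRS**

1. Each mapper runs Algorithm 1 on its successive blocks, with private randomness.
2. The reducer computes $n=\sum_bt_b$ and runs Algorithm 2.
3. The reducer settles each block $b$ for the quota $K_b$.

**Theorem 3.** *For every $p\in(0,1)$ and every division of the items among $M$ mappers, ExaSRS outputs an SRS of size $k=\lceil pn\rceil$ with error zero. The mappers make one pass and know only $p$. Moreover:*

1. *Mapper $i$ uses $O(1+\sqrt{pn_i})$ expected storage, and the expected total storage is $O(\sqrt{kM}+M)$.*
2. *For every $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$ the total storage is $O\big(\sqrt{k(M+\lambda)}+M+\lambda\big)$.*
3. *The total time is $O(n)$, in expectation and with probability $1-O(ne^{-\sqrt n})$.*

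*All implied constants are absolute.*

*Proof.* Condition on all $V_b$ and on the randomness of Algorithm 2. This fixes the quotas and reveals nothing about the marks or the reservoirs' coins. By Theorems 1 and 2, the blocks then supply independent uniform subsets of sizes $K_b$. An SRS conditioned on its block counts has the same form, and by Theorem 2 the counts have the correct law. So the output is an SRS.

For the costs we may ignore empty mappers, so $M\le n$. Let $s_i^*$ be the largest scale on mapper $i$. If $s_i^*>1$, the preceding block was filled, so $(s_i^*)^2\le4pn_i$. In all cases,

$$(s_i^*)^2\le1+4pn_i,\qquad\sum_{b\text{ on }i}s_b\le2s_i^*. \tag{10}$$

The variables $Y_b$ of Theorem 1 are independent, with $\mathbf E[e^{Y_b/2}]\le2\sqrt{14}<8$. The reducer needs only the waiting lists and $O(1)$ numbers per block. Claim 1 follows from (10) and the Cauchy–Schwarz inequality.

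For fixed $\theta_b\in[0,1]$, Jensen's inequality gives $\mathbf E[\exp(\sum_b\theta_bY_b/2)]\le8^{\sum_b\theta_b}$. So with probability at least $1-e^{-\lambda}$,

$$\sum_b\theta_bY_b\le5\sum_b\theta_b+2\lambda. \tag{11}$$

First take $\theta_b=s_b/s_i^*$ for $b$ on mapper $i$. By (10), (11) and Cauchy–Schwarz,

$$\sum_bs_b\sqrt{Y_b}\le\Big(\sum_b\frac{s_b^2}{\theta_b}\Big)^{1/2}\Big(\sum_b\theta_bY_b\Big)^{1/2}\le\sqrt{(2M+8k)(10M+2\lambda)}.$$

Next take $\theta_b=1$. There are at most $\sum_bs_b=O(\sqrt{kM}+M)$ blocks, so $\sum_bY_b=O(\sqrt{kM}+M+\lambda)$. This proves claim 2.

Scanning and settling cost $O(1)$ per item. Drawing all the $H_a$ by geometric skips costs $O(\sum_bs_b)$ plus a constant times their total. By (10) that total is binomial with mean $O(n)$, so it is $O(n)$ with probability at least $1-e^{-n}$.

The binomial recurrence evaluates $\mathrm{Split}(N,U)$ in $O(N+1)$ time and $O(1)$ storage. If blocks with no active items are dropped, each round of Algorithm 2 costs $O(1+\text{number of active items})$. So does its last step, by selection-rejection. In the fair-bit description, a given bit string of length $d$ is a prefix for more than $2n2^{-d}+\sqrt n$ items with probability at most $e^{-\sqrt n}$, by Chernoff's bound. There are fewer than $4n$ strings of length at most $D$. Outside an event of probability $4ne^{-\sqrt n}$, the cost is therefore $O(n+D\sqrt n)=O(n)$. It is always $O(n(D+1))$, and claim 3 follows. □

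For example, let $M$ be fixed and $k\le n/2$. ScaSRS needs a waiting list of order $\sqrt{k\log n}+\log n$ to reach failure probability $1/n$. ExaSRS reaches failure probability zero with $O(\sqrt k)$.

### 3.4 The Optimal Waiting List

Let $W^*=W^*(n,k,M,\delta)$ be the infimum, over one-round samplers with error at most $\delta$, of the largest expected waiting-list size over all inputs. The lower bounds allow the mappers to share randomness and to know $n$, $k$, $M$, their own index and their own item count. The reducer may have any side information.

Name the items of mapper $i$ as $(i,1),(i,2),\ldots$, so that an input is just a vector $(n_i)$. Let $\omega$ collect all the mappers' randomness. On $t$ items, mapper $i$ accepts $a_i(t)$ and wait-lists $w_i(t)$ of them, and both numbers are functions of $\omega$. Call an input *feasible* if

$$\sum_ia_i(n_i)\le k\le\sum_i\big(a_i(n_i)+w_i(n_i)\big).$$

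On each input, the outcome can be coupled to equal an SRS with probability at least $1-\delta$. When they are equal, the input is feasible and the SRS count on mapper $i$ lies in $[a_i(n_i),a_i(n_i)+w_i(n_i)]$.

**Lemma 3.** *Let $k\le n/2$, and let $X$ be the difference between the counts of an SRS in two disjoint sets of $h$ items. If $\mu=2hk/n\ge1/2$, then $\mathbf E[X^2]\le\mu$ and $\mathbf E|X|\ge\sqrt{\mu/40}$.*

*Proof.* We have $\mathbf E[X^2]=\mu(n-k)/(n-1)\in[\mu/2,\mu]$. A continuous convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbf E[X^4]\le\mu+3\mu^2\le5\mu^2$. By Hölder's inequality, $\mathbf E|X|\ge\mathbf E[X^2]^{3/2}/\mathbf E[X^4]^{1/2}\ge\sqrt{\mu/40}$. □

**Theorem 4.** *Let $1\le k\le n/2$, $M\ge3$ and $0\le\delta\le10^{-3}$. Put $L=\min\{M,n,\log(1/\delta)\}$, with $\log(1/0)=\infty$. Then, with absolute constants,*

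$$W^*=\Theta\big(\sqrt{kL}+L\big).$$

*Proof.* If $L=\min\{M,n\}$, the upper bound is Theorem 3 applied to the nonempty mappers. Otherwise it is (1). We prove two lower bounds for a sampler whose expected waiting list is at most $W$ on every input.

*First bound.* Let $q$ be an integer with $1\le q\le k$, $2q+1\le M$ and $(2^q+1)\delta\le1/100$. Put $h=\lfloor n/(2q)\rfloor$, so that $\mu=2hk/n\ge k/(2q)\ge1/2$. Take $q$ disjoint pairs of mappers and one further mapper, the sink.

Consider the $2^q$ inputs in which exactly one mapper of each pair holds $h$ items and the sink holds the other $n-qh$. Write $(a_j,w_j)$ and $(a_j',w_j')$ for the responses of pair $j$ to $h$ items, and $(a_0,w_0)$ for the response of the sink. If all these inputs are feasible, then

$$a_0+\sum_j\max\{a_j,a_j'\}\le k\le a_0+w_0+\sum_j\big(\min\{a_j,a_j'\}+w_j+w_j'\big).$$

Hence $\sum_j|a_j-a_j'|\le w_0+\sum_j(w_j+w_j')$.

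Now consider one more input, in which all $2q$ paired mappers hold $h$ items and the sink holds the rest. Let $X_j$ be the difference of the SRS counts within pair $j$. If the outcome equals the SRS, then $|X_j|\le|a_j-a_j'|+w_j+w_j'$. So on an event $G$ of probability at least $0.99$,

$$\sum_j|X_j|\le w_0+2\sum_j(w_j+w_j').$$

The right side has expectation at most $3W$. By Lemma 3 and Cauchy–Schwarz, $\mathbf E[|X_j|\mathbf 1_G]\ge\sqrt{\mu/40}-\sqrt{\mu/100}\ge\sqrt\mu/20$. Therefore

$$W\ge\sqrt{kq}/85. \tag{12}$$

*Second bound.* Let $r$ be even, with $16k\le r\le n$, $2r+1\le M$ and $(4^r+8)\delta\le1/2$. Put $h=\lfloor n/r\rfloor$. Call one of the first $2r$ mappers *silent* if it rejects everything both on $h$ items and on $h+1$ items. For each $r$-subset of these mappers, fix an input that divides all $n$ items among its members, $h$ or $h+1$ to each. If all these inputs are feasible, then no $r$-subset is entirely silent, so more than $r$ of the $2r$ mappers are not silent.

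Divide the $2r$ mappers into four equal groups. For each group and each $t\in\{h,h+1\}$, form a test input that gives $t$ items to every member and the rest to mapper $2r+1$. This is possible because $(r/2)(h+1)\le n$. If the eight tests are feasible, they accept at most $8k$ items in total. A mapper that is not silent accepts or wait-lists an item in some test. So with probability at least $1/2$ the tests wait-list at least $r-8k\ge r/2$ items in total. Therefore

$$W\ge r/32. \tag{13}$$

The choice $q=1$ is always allowed, and the largest allowed $q$ is $\Omega(\min\{k,L\})$. For a sufficiently large absolute constant $C$, if $L\ge Ck$ then some $r=\Omega(L)$ is allowed, and (13) proves the claim. If $L<Ck$, then (12) proves it. □

The condition $M\ge3$ is needed. Two mappers that know $n$ can read a shared random $k$-subset of $\{1,\ldots,n\}$ from opposite ends, with no waiting list.

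When $\delta$ is fixed and $M$ is large, we can identify the constant. The upper bound below only retunes Meng's thresholds. The new point is that no one-round sampler does better.

**Theorem 5.** *Fix $\delta\in(0,1)$ and let $z=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. If $k,M\to\infty$ with $p=k/n\le1/2$, then*

$$W^*=(2z+o(1))\,\sigma,\qquad\sigma=\sqrt{k(1-p)}.$$

*Proof.* For any $z'>z$, ScaSRS with thresholds $p\pm z'\sigma/n$ has expected waiting list $2z'\sigma$. By the central limit theorem, its failure probability tends to $2(1-\Phi(z'))<\delta$. This gives the upper bound.

For the lower bound, suppose that along a subsequence there are samplers with error at most $\delta$ and expected waiting list at most $\Lambda\sigma$, for a constant $\Lambda$. Choose $r\to\infty$ with $r^2=o(M)$ and $r=o(\sigma)$. Put $h=\lfloor n/r\rfloor$ and $\rho=\sigma/\sqrt r$.

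Draw $I_1,\ldots,I_r$ independently and uniformly from $\{1,\ldots,M-1\}$. They are distinct with probability $1-o(1)$. In that case, give $h$ items to each of these mappers, and the remaining fewer than $r$ items to mapper $M$. In every case define

$$\alpha_j=\frac{a_{I_j}(h)-ph}{\rho},\qquad\beta_j=\frac{w_{I_j}(h)}{\rho},\qquad\bar\alpha=\frac{\sum_j\alpha_j}{\sqrt r},\qquad\bar\beta=\frac{\sum_j\beta_j}{\sqrt r}.$$

Given $\omega$, the pairs $(\alpha_j,\beta_j)$ are i.i.d. Let $\nu_\omega$ be the conditional law of $\alpha_1$. Conditioning on distinctness does not change the law of a single $I_j$, so $\mathbf E[\bar\beta]\le\Lambda$.

Let $G$ be the event that the indices are distinct and the outcome equals the coupled SRS. Then $\Pr\{G\}\ge1-\delta-o(1)$. The SRS counts $K_j$ on the chosen mappers satisfy $|\sum_j(K_j-ph)|\le r$. So on $G$,

$$-\bar\beta-r/\sigma\le\bar\alpha\le r/\sigma. \tag{14}$$

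We first show that $\nu_\omega$ is nearly normal on $G$. An SRS can be obtained from a Bernoulli$(p)$ sample by uniform insertions or deletions, at most $\sigma$ of them in expectation. Thus the $K_j$ can be coupled with i.i.d. variables $Q_j\sim\mathrm{Bin}(h,p)$ so that $\mathbf E[\mathbf 1_G\sum_j|K_j-Q_j|]\le\sigma$. With $\xi_j=(Q_j-ph)/\rho$, this gives

$$\mathbf E\Big[\mathbf 1_G\,\frac1r\sum_j|\alpha_j-\xi_j|\Big]\le\frac{\Lambda+1}{\sqrt r}. \tag{15}$$

The Lévy distance between the empirical laws of $(\alpha_j)$ and $(\xi_j)$ is at most the square root of the average in (15). Also, $\xi_1$ converges in law to $N(0,1)$. Finally, an empirical distribution function of $r$ i.i.d. variables deviates from the true one by more than $x$ with probability at most $2e^{-2rx^2}$ (Massart, 1990). Hence, for some $\eta=o(1)$, the probability that $G$ occurs and $\nu_\omega$ is at Lévy distance more than $\eta$ from $N(0,1)$ is $o(1)$.

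Call $\omega$ *good* if this distance is at most $\eta$ and $\mathbf E[\bar\beta\mid\omega]\le r^{1/4}$. With Markov's inequality, $\Pr\{G,\ \omega\text{ good}\}\ge1-\delta-o(1)$.

Fix $c>0$, and put $\gamma=2\Phi(c)-1$ and $v^2=\int_{-c}^cx^2\,d\Phi(x)$. Call $j$ *regular* if $|\alpha_j|\le c$ and $\beta_j\le1$. For good $\omega$ we have $\mathbf E[\beta_1\mid\omega]\le r^{-1/4}$. So, uniformly over good $\omega$, an index is regular with probability $\gamma+o(1)$. Conditionally on being regular, $\alpha_j$ has variance $v^2/\gamma+o(1)$ and $\beta_j$ has variance $o(1)$.

Let $\mathcal F$ be generated by $\omega$, the set of regular indices, and the pairs at the other indices. For good $\omega$, there are $(\gamma+o(1))r$ regular indices with probability $1-o(1)$. Condition on $\mathcal F$ on this event. The regular pairs are i.i.d. and bounded. By the Berry–Esseen theorem, the distribution function of $\bar\alpha$ is uniformly within $o(1)$ of that of a normal law with variance $v^2$. By Chebyshev's inequality, $\bar\beta$ is within $o(1)$ of $\mathbf E[\bar\beta\mid\mathcal F]$ with probability $1-o(1)$.

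A normal law of variance $v^2$ gives an interval of length $x$ mass at most $\varphi(x)=2\Phi(x/(2v))-1$. So (14) has conditional probability at most $\varphi(\mathbf E[\bar\beta\mid\mathcal F])+o(1)$. The function $\varphi$ is nonnegative, increasing and concave on $[0,\infty)$. Jensen's inequality now gives $1-\delta\le\varphi(\Lambda)$, that is, $\Lambda\ge2vz$. Letting $c\to\infty$ gives $\Lambda\ge2z$. □

### 3.5 ExaSRS in Streaming Environments

When only $p$ is given, ExaSRS runs unchanged. On a single stream it has error zero and $O(\sqrt k)$ storage. For comparison, Meng (2013, Theorem 4) states $O(\log n+\sqrt{k\log n})$ storage at a fixed positive error.

With several streams, the bound $O(1+\sqrt{pn_i})$ is optimal for every mapper and every stream length, even against samplers that may fail.

**Theorem 6.** *Let $p\le1/2$ and $M\ge2$. Suppose the mappers know $p$ but not $n$, the sample size is $\lceil pn\rceil$, and the error is $\delta\le10^{-3}$. Then for every $i$ and every $t\ge1$,*

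$$\mathbf E[w_i(t)]\ge\sqrt{\lceil2pt\rceil}/60.$$

*Proof.* Let $k_1=\lceil pt\rceil$ and $k=\lceil2pt\rceil\le t$. Mapper $i$ may be the only nonempty mapper, so $[a_i(t),a_i(t)+w_i(t)]$ contains $k_1$ with probability at least $1-\delta$. It may instead be accompanied by one other mapper with $t$ items. So with probability at least $1-\delta$ the same interval contains its SRS count $(k+X)/2$, where $X$ is as in Lemma 3 with $\mu=k$.

Choose a sign $\varepsilon$ with $\varepsilon(k/2-k_1)\ge0$. When both events hold, $w_i(t)\ge\max\{\varepsilon X,0\}/2$. Since $X$ is symmetric, Lemma 3 and Cauchy–Schwarz give

$$\mathbf E[w_i(t)]\ge\tfrac12\big(\sqrt{k/160}-\sqrt{2\delta k}\big)\ge\sqrt k/60.\qquad\square$$

## 4 Stratified Sampling

Suppose the items form $m$ nonempty strata $S_1,\ldots,S_m$, and we want independent simple random samples of sizes $\lceil p|S_j|\rceil$. We run one copy of ExaSRS per stratum. The stratum sizes need not be known.

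**Theorem 7.** *Let $P\le mM$ be the number of nonempty mapper–stratum pairs. ExaSRS returns a stratified sample with error zero and $O(P+\sqrt{Ppn})$ expected storage.*

*Proof.* Each copy is exact by Theorem 3. If mapper $i$ holds $n_{ij}$ items of stratum $j$, the expected storage is the sum of $O(1+\sqrt{pn_{ij}})$ over the $P$ nonempty pairs. Apply Cauchy–Schwarz. □

On a single stream this is $O(m+\sqrt{mpn})$. The corresponding result of Meng (2013, Theorem 7) uses $O(m\log n+\sqrt{mpn\log n})$ storage, and its failure bound grows linearly in $m$.

## 5 Implementation and Comparison

ExaSRS is a single MapReduce job. Mappers write accepted items directly to the output. For each block they send the reducer two reservoirs and the numbers $t$, $B$ and $V$.

As analyzed above, the reducer performs $O(n)$ arithmetic operations, though it reads no items beyond the waiting list. If the binomial distribution function is available at unit cost, Split can be evaluated by bisection. The rounds of Algorithm 2 then cost $O(\log^2n)$ per block.

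Table 1 compares the waiting lists, under the hypotheses of the respective theorems.

| Setting | Meng (2013) | This work |
|---|---|---|
| Error $0$, $3\le M\le n$ | $n$ | $\Theta(\sqrt{kM}+M)$, optimal |
| Error $\delta$ | $O(\sqrt{k\log(1/\delta)}+\log(1/\delta))$ | $\Theta(\sqrt{kL}+L)$, optimal |
| Error $10^{-4}$, $k,M\to\infty$ | $\approx8.90\sqrt k$ | $\approx7.78\sqrt{k(1-p)}$, optimal |
| One stream, $n$ unknown | $O(\log n+\sqrt{k\log n})$, positive error | $O(\sqrt k)$, error $0$ |

*Table 1. Waiting-list sizes.*

These comparisons are theoretical, and we report no experiments. The constant in (2) is large and has not been optimized. When a small failure probability is acceptable, threshold sampling will store less at ordinary problem sizes.

## 6 Conclusion

One-pass parallel simple random sampling does not need a failure event. Independent mappers that know only the sampling rate can produce an exactly uniform sample with $O(\sqrt{kM}+M)$ expected storage and linear expected time. The lower bounds show that, for $M\ge3$ and small error, the better of ExaSRS and ScaSRS is optimal up to a constant factor when $n$ is known. When $n$ is unknown and $M\ge2$, ExaSRS alone is optimal up to a constant factor on every input. The best constant for error zero remains open.

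## References

Ahrens, J. H. and Dieter, U. Sequential random sampling. *ACM Transactions on Mathematical Software*, 11(2):157–169, 1985.

Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

Chickering, D. M., Roy, A. K., and Meek, C. A. Distributed reservoir sampling for web applications. US Patent 7,308,447, 2007.

Cormode, G., Muthukrishnan, S., Yi, K., and Zhang, Q. Continuous sampling from distributed streams. *Journal of the ACM*, 59(2), 2012.

Deville, J.-C. and Tillé, Y. Efficient balanced sampling: the cube method. *Biometrika*, 91(4):893–912, 2004.

Fan, C. T., Muller, M. E., and Rezucha, I. Development of sampling plans by using sequential (item by item) selection techniques and digital computers. *Journal of the American Statistical Association*, 57(298):387–402, 1962.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

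Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

Meng, X. Scalable simple random sampling and stratified sampling. In *Proceedings of the 30th International Conference on Machine Learning*, PMLR 28(3):531–539, 2013.

Panahbehagh, B., Jauslin, R., and Tillé, Y. Stream sampling with immediate decision. arXiv:2111.09309, 2021.

Sanders, P., Lamm, S., Hübschle-Schneider, L., Schrade, E., and Dachsbacher, C. Efficient parallel random sampling—vectorized, cache-efficient, and online. *ACM Transactions on Mathematical Software*, 44(3), 2018.

Ting, D. Simple, optimal algorithms for random sampling without replacement. arXiv:2104.05091, 2021.

Tirthapura, S. and Woodruff, D. P. Optimal random sampling from distributed streams revisited. In *Proceedings of the 25th International Symposium on Distributed Computing*, 2011.

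Vitter, J. S. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.
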